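\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Solv}{{\mathcal S}}
\newcommand{\Cont}{{\mathcal C}(\Omega,\R^m)}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\Fam}{{\mathcal F}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\graph}{{\rm graph}\,}
\newcommand{\diam}{{\rm diam}\,}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Ncone}[2]{{\rm N}(#1;#2)}

\title[Sard Theorems for Set-Valued Inclusions]
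{On Sard Theorems for Set-Valued Inclusions with Arbitrary Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Implicit multifunction theorems for the robust constraint
``$f(x,\omega)+b(\omega)\in C$ for every $\omega\in\Omega$'' rest on a
qualification condition. This paper shows that, for almost every $b$, the
condition holds at all solutions, whatever the compact uncertainty set
$\Omega$. The mapping $f$ is of class $C^{n-1,1}$ in $x\in\R^n$, as in the
sharp Morse--Sard theorem for a single function.

If $f$ is merely continuous in $\omega$, the exceptional $b$ form a Haar null
set of continuous functions. This follows from a Sard theorem for convex
constraints in arbitrary separable Banach spaces, which becomes false for
Gaussian null sets. If $\Omega\subset\R^k$ and the data are Lipschitz in
$\omega$, finitely many parameters suffice: almost every polynomial $b$ of
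degree at most $2n+1$ has the property. The degree must grow linearly with
$n$, and no degree suffices for $1/2$-H\"older data. As a consequence, error
bounds, Aubin continuity and exact formulae for the graphical derivative and
the coderivative of the solution mapping hold generically.
\end{abstract}

\maketitle

\section{Introduction and problem statement}

In classical analysis the implicit function theorem has a companion, the
theorem of Morse and Sard \cite{Mors39,Sard42}. The former describes the
solutions of $g(x)=b$ near a point where the derivative is onto. The latter
guarantees that, if $g$ is smooth enough, then for almost every $b$ all
solutions are points of that kind. Spingarn and Rockafellar \cite{SpiRoc79}
carried this principle over to finite systems of smooth inequalities, and
Ioffe \cite{Ioff07} to multifunctions with a tame graph (see also
\cite{BoHoPa18,DrIoLe16}). These extensions rely on a decomposition of the
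constraint into smooth pieces.

Robust optimization \cite{BenNem98} produces constraints for which no such
decomposition is available, because they must be satisfied for every element
of a general uncertainty set. Uderzo \cite{Uder20a,Uder20b,Uder24} has studied
them as set-valued inclusions $F(p,x)\subseteq C$. In \cite{Uder20b} he proves
an error bound and the Aubin continuity of the solution mapping
$$
  \Solv(p)=\{x\ |\ F(p,x)\subseteq C\},
$$
assuming that the strong slope of the merit function
$\nu_{F,C}(p,x)=\sup_{y\in F(p,x)}\dist{y}{C}$ stays away from zero at nearby
infeasible points. He also gives inner and outer approximations of the
graphical derivative of $\Solv$. This raises the question of whether such an
implicit multifunction theorem has a companion too, that is, whether its
hypothesis is satisfied by almost every problem.

To state the question precisely, let $\Omega$ be a compact metric space,
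$C\subset\R^m$ a closed convex cone with nonempty interior, and
$f:\R^n\times\Omega\to\R^m$ a mapping which is smooth in its first variable.
For a continuous right-hand side $b\in\Cont$, consider the problem of finding
$x\in\R^n$ such that
$$
  \{f(x,\omega)+b(\omega)\ |\ \omega\in\Omega\}\subseteq C. \leqno ({\rm SVI}^b)
$$
Robinson's qualification condition \cite{Robi76} at a solution $x$ reads
$$
  \exists u\in\R^n:\quad f(x,\omega)+b(\omega)+\nabla_xf(x,\omega)u\in\inte C,
  \quad\forall\omega\in\Omega. \leqno ({\rm Q})
$$
It implies the slope hypothesis of \cite{Uder20b}, and it is necessary for
Aubin continuity under constant shifts of $b$. Call $b$ {\it regular} if (Q)
holds at every solution of $({\rm SVI}^b)$. The problem is to decide whether
almost every $b$ is regular.

The closest earlier results require a structure on $\Omega$. Jongen and Zwier
\cite{JonZwi85} consider smooth index sets and perturb the whole constraint
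function. Barbet, Dambrine and Daniilidis \cite{BaDaDa13} prove a Sard theorem
for countable compact families of smooth functions. Together with Rifford
\cite{BDDR16}, they also treat smooth families indexed by manifolds, with
applications to semi-infinite programming. In the last two papers a constant
perturbation is enough. This cannot be so for arbitrary $\Omega$, since the
distance from a compact subset of $\R^4$ may have an interval of critical
values (Ferry \cite{Ferr76}).

The present paper gives two affirmative answers, with no regularity assumption
on $\Omega$ and with $f$ of class $C^{n-1,1}$ in $x$.

\begin{itemize}
\item[(a)] The nonregular $b$ form a Haar null subset of $\Cont$. This is a
case of a Sard theorem for constraints $g(x)+b\in K$, where $K$ is any closed
convex subset of any separable Banach space (Theorem \ref{thm:banach}).

\item[(b)] If $\Omega\subset\R^k$ and the $x$-derivatives of $f$ are Lipschitz
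in $\omega$, then Lebesgue almost every polynomial $b$ of degree at most
$2n+1$ is regular (Theorem \ref{thm:poly}). Thus one finite-dimensional family
of right-hand sides, independent of $f$, $C$ and $\Omega$, regularizes all
these infinite systems.
\end{itemize}

Neither statement holds for data of class $C^{n-1}$, by Whitney's example
\cite{Whit35}. Further examples, quadratic in $x$, show that Haar null sets
cannot be replaced by Gaussian null sets in (a), and that (b) fails both for
degree $n-6$ and for $1/2$-H\"older dependence on $\omega$.

The paper is organized as follows. Section \ref{Sect:2} contains the tools.
The main one is a parametric form of the lemma of A.P. Morse on critical sets,
in which a change of parameter has only a quadratic cost. It is paired with a
measure estimate that tolerates quadratic errors. Section \ref{Sect:3} proves
(a), by means of a random perturbation built from Taylor polynomials at
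several scales. Section \ref{Sect:4} proves (b) and derives the consequences
for solution mappings. Some open questions are listed in Section \ref{Sect:5}.

\section{Preliminaries} \label{Sect:2}

\subsection{Critical right-hand sides}

Throughout the paper $n\ge2$; a problem in one variable is covered by adding a
dummy one. Euclidean norms are denoted by $|\cdot|$. The letter $c$ stands for
positive constants, which may change from one occurrence to the next. For a
convex set $K$, the symbols $\Tang{K}{y}$ and $\Ncone{K}{y}$ denote the
contingent and the normal cone at $y\in K$, and $C^\circ$ is the negative
polar of a cone $C$. The derivatives $\partial^\alpha$ always act on $x$. A
mapping is of class $C^{n-1,1}$ if its derivatives of order at most $n-1$
exist and are Lipschitz on bounded sets.

A Borel subset $E$ of a separable Banach space $\Y$ is {\it Haar null} if some
Borel probability measure on $\Y$ vanishes on all translates of $E$. Such sets
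have empty interior, their countable unions are Haar null, and in finite
dimension they are exactly the Borel sets of Lebesgue measure zero
\cite{Chri72,HuSaYo92}.

\begin{definition}[Critical right-hand side]
Let $K\subseteq\Y$ be closed and convex, and let $g:\R^n\to\Y$ be
differentiable. An element $b\in\Y$ is {\it critical} if there exist
$x\in\R^n$ and $\lambda\in\Y^*\backslash\{0\}$ such that
$$
  g(x)+b\in K,\qquad \lambda\in\Ncone{K}{g(x)+b},\qquad \nabla g(x)^*\lambda=0.
$$
The set of critical elements is denoted by $\Sigma(g,K)$.
\end{definition}

Whenever $({\rm SVI}^b)$ is considered, the following assumption is in force.

\begin{itemize}
\item[(A)] $\Omega$ is a nonempty compact metric space and $C\subset\R^m$ is a
closed convex cone with nonempty interior. The derivatives $\partial^\alpha f$,
$|\alpha|\le n-1$, are continuous on $\R^n\times\Omega$ and Lipschitz in $x$
on bounded sets, uniformly in $\omega$.
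\end{itemize}

The inclusion then takes the form $g(x)+b\in K$, with
\begin{equation} \label{eq:model}
  \Y=\Cont,\qquad K=\{y\in\Y\ |\ y(\Omega)\subseteq C\},\qquad g(x)=f(x,\cdot).
\end{equation}
The space $\Y$, with the maximum norm, is separable, and $g$ is of class
$C^{n-1,1}$. The following dual form of (Q) is standard.

\begin{lemma}[Multiplier form of (Q)] \label{lem:mult}
Fix $e\in-\inte C$, let $x$ solve $({\rm SVI}^b)$ and set $y=g(x)+b$. Then
{\rm (Q)} fails at $x$ if and only if there are distinct
$\omega_1,\dots,\omega_\ell\in\Omega$, with $\ell\ge1$, and nonzero
$y_i^*\in\Ncone{C}{y(\omega_i)}$ such that
$$
  \sum_{i=1}^\ell\nabla_xf(x,\omega_i)^*y_i^*=0.
$$
In that case one can take $\ell\le n+1$ and $\sum_i\langle y_i^*,e\rangle=1$,
and $b\in\Sigma(g,K)$.
\end{lemma}

\begin{proof}
The set $\mathcal B=\{y^*\in C^\circ\ |\ \langle y^*,e\rangle=1\}$ is a compact
base of $C^\circ$, and $v\in\inte C$ if and only if $\langle y^*,v\rangle<0$
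for all $y^*\in\mathcal B$. Multipliers as in the statement give
$\sum_i\langle y_i^*,y(\omega_i)+\nabla_xf(x,\omega_i)u\rangle=0$ for every
$u$, which excludes (Q).

Conversely, consider the compact set
$I=\{(\omega,y^*)\in\Omega\times\mathcal B\ |\ \langle y^*,y(\omega)\rangle=0\}$.
Suppose that $0$ is not in the convex hull of the vectors
$\nabla_xf(x,\omega)^*y^*$, $(\omega,y^*)\in I$. Then some $u$ satisfies
$\langle y^*,\nabla_xf(x,\omega)u\rangle<0$ on an open neighbourhood of $I$.
Outside this neighbourhood $\langle y^*,y(\omega)\rangle$ is negative and
bounded away from zero, so a small positive multiple of $u$ satisfies (Q).
Hence, if (Q) fails, Carath\'eodory's theorem expresses $0$ as a convex
combination of at most $n+1$ of these vectors. Grouping the terms with the
same $\omega$ gives the multipliers. The functional
$h\mapsto\sum_i\langle y_i^*,h(\omega_i)\rangle$ shows that $b$ is critical.
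\end{proof}

\subsection{Two measure estimates}

The first estimate is a known ingredient of sharp Sard theorems (compare
\cite{Bate93}). Its short proof is included for completeness.

\begin{lemma} \label{lem:flat}
Let $E\subset\R^n$ be bounded and let $\beta:E\to\R$ satisfy
$|\beta(x)-\beta(x')|\le c|x-x'|^n$ on $E$. Then $\beta(E)$ has Lebesgue
measure zero.
\end{lemma}

\begin{proof}
After extending $\beta$ by continuity, one may assume that $E$ is compact. Fix
an integer $M$ and consider the cubes $Q$ of a grid of side $\delta\le1$ that
meet $E$. Each satisfies $\diam\beta(E\cap Q)\le c\delta^n$.

Call $Q$ full if all its $M^n$ subcubes of side $\delta/M$ meet $E$. In a full
cube, two points of $E$ are joined by a chain in $E$ with at most $nM$ steps of
length at most $2\sqrt n\,\delta/M$. Hence
$\diam\beta(E\cap Q)\le cM^{1-n}\delta^n$. The total volume of the other cubes
is at most $M^n$ times the measure of
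$\{x\ |\ 0<\dist{x}{E}\le\sqrt n\,\delta\}$, which tends to $0$ with $\delta$.
Therefore $\beta(E)$ has measure at most $cM^{1-n}$, with $c$ independent of
$M$. Since $n\ge2$, the assertion follows.
\end{proof}

The second estimate is an approximate, weighted version of Minty's
parameterization of monotone sets \cite{Mint62}.

\begin{lemma}[Thin set lemma] \label{lem:thin}
Let $L\ge1$ and $0<\epsilon\le q_i$ for $i=1,\dots,N$. Let
$\mathcal Z\subset\R\times\R^N\times\R^N$ be a set such that:

(i) $|a_i|\le q_i$ and $|\xi_i|\le L$ for all $(s,a,\xi)\in\mathcal Z$ and all $i$;

(ii) for all $(s,a,\xi),(s',a',\xi')\in\mathcal Z$,
$$
  s'-s+\langle\xi,a'-a\rangle\le
  L\Big(\epsilon+\sum_{i=1}^Nq_i(\xi_i'-\xi_i)^2\Big).
$$

\noindent Then the projection of $\mathcal Z$ on the variables $(s,a)$ has outer
Lebesgue measure at most $c\,\epsilon\,q_1\cdots q_N$, where $c$ depends only
on $N$ and $L$.
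\end{lemma}

\begin{proof}
Set $v_i=a_i/\sqrt{q_i}$, $\mu_i=\sqrt{q_i}\,\xi_i$ and $w=v+(2L+1)\mu$.
Hypothesis (ii) becomes
\begin{equation} \label{in:thin}
  s'-s+\langle\mu,v'-v\rangle\le L(\epsilon+|\mu'-\mu|^2).
\end{equation}
Adding the inequality with the two points interchanged, one obtains
$$
  \langle\mu'-\mu,w'-w\rangle\ge|\mu'-\mu|^2-2L\epsilon.
$$
If $|w'-w|\le\sqrt\epsilon$, it follows that $|\mu'-\mu|\le c\sqrt\epsilon$,
and then that $|v'-v|\le c\sqrt\epsilon$. In particular
$|\langle\mu'-\mu,v'-v\rangle|\le c\epsilon$. Using (\ref{in:thin}) in both
directions, one finds
\begin{equation} \label{in:slab}
  |v'-v|\le c\sqrt\epsilon,\qquad |s'-s+\langle\mu,v'-v\rangle|\le c\epsilon.
\end{equation}
For fixed $(s,v,\mu)$, the pairs $(s',v')$ satisfying (\ref{in:slab}) fill a
set of measure at most $c\epsilon^{1+N/2}$.

By (i), $|w_i|\le c\sqrt{q_i}$. As $\epsilon\le q_i$, the range of $w$ is
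covered by at most $c\prod_i\sqrt{q_i/\epsilon}$ sets of diameter
$\sqrt\epsilon$. So the pairs $(s,v)$ form a set of outer measure at most
$c\epsilon\prod_i\sqrt{q_i}$. Returning to the variable $a$ multiplies this
bound by $\prod_i\sqrt{q_i}$.
\end{proof}

\subsection{Critical sets of a family of functions}

A.P. Morse \cite{Mors39} decomposed the critical set of one function into
countably many pieces on which the function is flat to high order. The next
lemma compares critical points of different members of a family. Its pieces
are obtained from the Jacobian extensions of Thom and Boardman \cite{Boar67}.

\begin{lemma}[Parametric Morse lemma] \label{lem:morse}
Let $T$ be a compact metric space and let $\varphi:\R^n\times T\to\R$. Suppose
that the derivatives $\partial^\alpha\varphi$, $|\alpha|\le n-1$, are:

(i) continuous on $\R^n\times T$;

(ii) Lipschitz in $x$ on bounded sets, uniformly in $t\in T$.

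\noindent Define
$$
  Z=\{(x,t)\ |\ \nabla_x\varphi(x,t)=0\},\quad
  Z_0=\{(x,t)\ |\ \partial^\alpha\varphi(x,t)=0,\ 1\le|\alpha|\le n-1\}.
$$
Then $Z\backslash Z_0$ is a countable union of compact sets $A$, for each of
which there exist a linear mapping $\pi:\R^n\to\R^{n-1}$ and $c>0$ such that
\begin{equation} \label{in:morse}
  |\varphi(x',t)-\varphi(x,t)|\le
  c\Big(|\pi(x'-x)|^n+\sum_{l=1}^{n-2}|x'-x|^{l-1}\Delta_l^2\Big)
\end{equation}
for all $(x,t),(x',t')\in A$, where
$$
  \Delta_l=\max_{1\le|\alpha|\le l}
  |\partial^\alpha\varphi(x',t)-\partial^\alpha\varphi(x',t')|.
$$
\end{lemma}

\begin{proof}
If $n=2$, then $Z=Z_0$. So let $n\ge3$. All gradients and Jacobians below are
taken with respect to $x$.

\smallskip
{\it Step 1: the strata.} Given
$\mathbf r=(r_1,\dots,r_{n-2})\in\{0,\dots,n\}^{n-2}$, define finite lists of
functions $\Fam_1\subseteq\dots\subseteq\Fam_{n-1}$ as follows. The list
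$\Fam_1$ consists of the $n$ first derivatives of $\varphi$. The list
$\Fam_{j+1}$ is obtained by adding to $\Fam_j$ all minors of order $r_j+1$ of
its Jacobian matrix (none if $r_j=n$). Each member of $\Fam_j$ is a polynomial
in the $\partial^\alpha\varphi$ with $1\le|\alpha|\le j$. It therefore has a
jointly continuous gradient if $j\le n-2$, and it has the Lipschitz property
(ii) if $j=n-1$.

Let $Z_{\mathbf r}$ be the set of points of $Z$ where the Jacobian of $\Fam_j$
has rank $r_j$ for every $j\le n-2$. Since $\Fam_j$ depends only on
$r_1,\dots,r_{j-1}$, these sets partition $Z$. Each of them is locally closed,
and all members of $\Fam_{n-1}$ vanish on it. For $\mathbf r=0$ one gets $Z_0$.
If $\mathbf r\ne0$ and $Z_{\mathbf r}\ne\varnothing$, then
$r_1\le\dots\le r_{n-2}$ and $r:=r_{n-2}\ge1$. By the Lindel\"of property, it
suffices to prove (\ref{in:morse}) on a compact neighbourhood $A$, relative to
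such a set $Z_{\mathbf r}$, of a given point $(x_0,t_0)\in Z_{\mathbf r}$.

\smallskip
{\it Step 2: local coordinates.} Choose functions $h_1,\dots,h_r$ whose
gradients at $(x_0,t_0)$ are linearly independent, with
$h_1,\dots,h_{r_j}\in\Fam_j$ for every $j\le n-2$. Add linear functions
$h_{r+1},\dots,h_n$ of $x$, so that $\Theta_t=(h_1,\dots,h_n)(\cdot,t)$ has an
invertible Jacobian $H$ at $(x_0,t_0)$. Define $\pi$ by completing
$(h_{r+1},\dots,h_n)$ with $r-1$ zero components.

Take an open ball $B$ centred at $x_0$ and a neighbourhood $T_0$ of $t_0$ such
that $\|H^{-1}\nabla\Theta_t(x)-{\rm Id}\|\le1/2$ on $B\times T_0$. Each
$\Theta_t$, $t\in T_0$, is then a $C^1$ diffeomorphism of $B$ onto its image,
with uniform bi-Lipschitz constants. After shrinking $T_0$, all these images
contain a fixed open coordinate cube $W$ centred at $\Theta_{t_0}(x_0)$. Choose
$A\subset B\times T_0$ so small that $\Theta_t(x)\in W$ for all $(x,t)\in A$.

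For $l\le n-2$, $h\in\Fam_l$ and $v\in\R^n$, one has on $B\times T_0$
\begin{equation} \label{in:grad}
  |\langle\nabla h,v\rangle|\le
  c|v|\max_{\tilde h\in\Fam_{l+1}}|\tilde h|
  +c\sum_{i\le r_l}|\langle\nabla h_i,v\rangle|.
\end{equation}
Indeed, write $\nabla h=\sum_{i\le r_l}\gamma_i\nabla h_i+w$, with $w$
orthogonal to $\nabla h_1,\dots,\nabla h_{r_l}$. These gradients are uniformly
independent. Hence the $\gamma_i$ are bounded, and
$|w|\le c|\nabla h_1\wedge\dots\wedge\nabla h_{r_l}\wedge\nabla h|$. Each
coordinate of this wedge product is zero or, up to sign, a member of
$\Fam_{l+1}$.

\smallskip
{\it Step 3: a path from $x$ to $x'$.} Let $(x,t),(x',t')\in A$, and set
$\varrho=|x'-x|$, $\theta=\Theta_t(x)$ and $\theta'=\Theta_t(x')$. Since
$h_1,\dots,h_r$ vanish on $A$, one has $\theta_i=0$ for $i\le r$, and
\begin{equation} \label{in:theta}
  |\theta_i'|=|h_i(x',t)-h_i(x',t')|\le c\Delta_j,
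  \quad\forall i\le r_j,\ j\le n-2.
\end{equation}
From now on all functions are evaluated at the parameter $t$. Put $r_0=0$ and
$r_{n-1}=n$. Join $\theta$ to $\theta'$ by $n-1$ segments, some of which may be
trivial. They are indexed by $j=n-1,n-2,\dots,1$ in this order, and the $j$-th
segment changes the coordinates with $r_{j-1}<i\le r_j$ from $\theta_i$ to
$\theta_i'$. This path stays in $W$. Its preimage in $B$ under $\Theta_t$ joins
$x$ to $x'$ and consists of arcs $\Gamma_{n-1},\dots,\Gamma_1$, of total length
at most $c\varrho$. By (\ref{in:theta}), $\Gamma_j$ has length at most
$c\Delta_j$ when $j\le n-2$.

Fix $j$, and let $M_l$ be the maximum of $|h|$ over $h\in\Fam_l$ and over the
initial part $\Gamma_{n-1}\cup\dots\cup\Gamma_j$ of the path. All these
functions vanish at $x$, so $M_{n-1}\le c\varrho$. On this part of the path the
$h_i$ with $i\le r_{j-1}$ vanish, while the variation of any other $h_i$ with
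$i\le r$ is $|\theta_i'|$. Integration of (\ref{in:grad}) therefore gives
$$
  M_l\le c\varrho M_{l+1}\quad(l<j),\qquad
  M_l\le c\varrho M_{l+1}+c\Delta_l\quad(j\le l\le n-2).
$$
It follows that, on $\Gamma_j$,
$$
  |\nabla\varphi|\le cM_1\le
  c\varrho^{n-1}+c\sum_{l=j}^{n-2}\varrho^{l-1}\Delta_l,
$$
the sum being empty for $j=n-1$. Multiply by the length of $\Gamma_j$, use
$\Delta_j\le\Delta_l$ for $j\le l$, and sum over $j$. The result is
$$
  |\varphi(x',t)-\varphi(x,t)|\le
  c\varrho^n+c\sum_{l=1}^{n-2}\varrho^{l-1}\Delta_l^2.
$$
Finally, $\varrho\le c|\theta'-\theta|\le c\max\{|\pi(x'-x)|,\Delta_{n-2}\}$.
Hence $\varrho^n\le c|\pi(x'-x)|^n+c\varrho^{n-2}\Delta_{n-2}^2$. As $\varrho$
is bounded, (\ref{in:morse}) follows.
\end{proof}

\section{A Sard theorem in Banach spaces} \label{Sect:3}

Throughout this section $\Y$ is a separable Banach space, $K\subseteq\Y$ is
closed and convex, and $g:\R^n\to\Y$ is of class $C^{n-1,1}$.

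Given $e\in\Y$, a family $(\lambda_t)_{t\in T}$ in $\Y^*$ is called {\it
$e$-normalized} if $T$ is a compact metric space, $t\mapsto\lambda_t$ is
bounded and weak$^*$ continuous, and $\langle\lambda_t,e\rangle=1$ for all $t$.
Lemma \ref{lem:morse} then applies to
$\varphi(x,t)=\langle\lambda_t,g(x)\rangle$. It shows that $Z$ is a countable
union of compact sets of two kinds: subsets of $Z_0$, called {\it flat pieces},
and sets satisfying (\ref{in:morse}), called {\it nonflat pieces}. For
$A\subseteq Z$, put
$$
  \Sigma(A)=\{b\in\Y\ |\ \exists(x,t)\in A:\ g(x)+b\in K,\
  \lambda_t\in\Ncone{K}{g(x)+b}\}.
$$
A pair $(x,t)$ as in this formula is called a {\it witness} of $b$.

\begin{lemma} \label{lem:piece}
Let $A\subseteq Z$ be compact. Then:

(t) $\Sigma(A)$ is closed;

(tt) if $b,b'\in\Sigma(A)$ have witnesses $(x,t)$ and $(x',t')$, then
\begin{equation} \label{in:convex}
  \langle\lambda_t,b'-b\rangle\le\varphi(x,t)-\varphi(x',t);
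\end{equation}

(ttt) if $A$ is a flat piece, every line parallel to $e$ meets $\Sigma(A)$ in
a set of length zero.
\end{lemma}

\begin{proof}
Assertion (t) follows by extracting a convergent subsequence of witnesses,
since the duality pairing is continuous for bounded weak$^*$ convergence in
$\Y^*$ and norm convergence in $\Y$. Assertion (tt) is the inequality
$\langle\lambda_t,(g(x')+b')-(g(x)+b)\rangle\le0$.

For (ttt), let $b=y+se$ and $b'=y+s'e$ belong to $\Sigma(A)$. Apply
(\ref{in:convex}) in both directions and use Taylor's formula at points of
$Z_0$. This gives $|s'-s|\le c|x'-x|^n$. So $s$ is a function of the first
component of the witness, and Lemma \ref{lem:flat} applies.
\end{proof}

For a nonflat piece, (\ref{in:morse}) suggests perturbing $b$ along the
derivatives of $g$. These may span an infinite-dimensional space. The proof
below approximates them at several scales, so that the whole perturbation is
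small while only a bounded number of its directions matter near any given $x$.

\begin{theorem}[Sard theorem in Banach spaces] \label{thm:banach}
Suppose that:

(i) $K$ is a closed convex subset of a separable Banach space $\Y$;

(ii) $g:\R^n\to\Y$ is of class $C^{n-1,1}$.

\noindent Then $\Sigma(g,K)$ is a countable union of closed Haar null sets. In
particular, it is Haar null and meagre.
\end{theorem}

\begin{proof}
{\it Step 1: reduction.} Let $e$ run through a countable dense subset of $\Y$
and $R$ through the positive integers. Each set
$$
  T=\{\lambda\in\Y^*\ |\ \langle\lambda,e\rangle=1,\ \|\lambda\|\le R\}
$$
is weak$^*$ compact and metrizable, so it is an $e$-normalized family. Every
nonzero functional has a positive multiple in one of these sets. Thus
$\Sigma(g,K)$ is a countable union of closed sets $\Sigma(A)$, with $A$ a flat
or a nonflat piece. If $A$ is flat, the uniform measure on the segment $[0,e]$
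vanishes on all translates of $\Sigma(A)$, by Lemma \ref{lem:piece}.

Let $A$ be nonflat. It is enough to find, for each $\eta>0$, a random vector
$\zeta$ in $\Y$ such that
\begin{equation} \label{in:goal}
  \|\zeta\|\le\eta\qquad\hbox{and}\qquad
  \Prob\,(y+\zeta\in\Sigma(A))\le\eta,\quad\forall y\in\Y.
\end{equation}
This criterion is due to Matou\v skov\'a \cite{Mato98}. To check it, take
independent vectors $\zeta_i$ corresponding to $\eta=2^{-i}$. Their sum
converges. By conditioning on all the terms except $\zeta_i$, one sees that the
sum falls in a given translate of $\Sigma(A)$ with probability at most
$2^{-i}$, for every $i$.

\smallskip
{\it Step 2: the random vector.} Let $N_0$ be the number of multi-indices with
$|\alpha|\le n-1$. Set $\vartheta=1+1/(2n)$, and fix an integer $J$ such that
\begin{equation} \label{in:J}
  \vartheta^J/n>1+(n+1)N_0.
\end{equation}
For $\rho_0\in(0,1)$, define $\rho_j=\rho_{j-1}^{\vartheta}$ for $j=1,\dots,J$,
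and put $\rho_{-1}=1$. The constants below do not depend on $\rho_0$ or on $y$.

Let $D$ be the projection of $A$ on $\R^n$. For $j=0,\dots,J$, choose a
$\rho_j$-net $D_j\subseteq D$ with at most $c\rho_j^{-n}$ points. For $j\ge1$,
assign to each $z\in D_j$ a parent $\hat z\in D_{j-1}$ with
$|z-\hat z|\le\rho_{j-1}$. Let $P_z$ be the Taylor polynomial of $g$ at $z$ of
degree $n-1$, so that
\begin{equation} \label{in:taylor}
  \|\partial^\alpha(g-P_z)(x)\|\le c|x-z|^{n-|\alpha|},
  \quad\forall x,z\in D,\ |\alpha|\le n-1.
\end{equation}
With the convention $P_{\hat z}=0$ at level $j=0$, define
$u_{j,z,\alpha}\in\Y$ by
$$
  P_z(x)-P_{\hat z}(x)=\sum_{|\alpha|\le n-1}
  \rho_{j-1}^{\,n-|\alpha|}(x-z)^\alpha\,u_{j,z,\alpha},\qquad z\in D_j.
$$
Then $\|u_{j,z,\alpha}\|\le c$. This is clear for $j=0$. For $j\ge1$ it follows
from (\ref{in:taylor}), because
$\partial^\alpha(P_z-P_{\hat z})(z)=\partial^\alpha(g-P_{\hat z})(z)$.

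Put $q_j=\rho_{j-1}^{n+1}$ for $j=0,\dots,J$, so that $q_0=1$. Put also
$\sigma_0=\rho_0^{n+1}$, and $\sigma_j=q_j$ for $j\ge1$. Define
$$
  \zeta=se+\sum_{j=0}^J\ \sum_{z\in D_j}\ \sum_{|\alpha|\le n-1}
  a_{j,z,\alpha}\,u_{j,z,\alpha},
$$
where the coefficients are independent, $s$ is uniform on $[0,\rho_0]$, and
$a_{j,z,\alpha}$ is uniform on $[0,\sigma_j]$. Since
$\rho_j^{-n}\sigma_j=\rho_{j-1}^{1/2}$ for $j\ge1$, one has
\begin{equation} \label{in:norm}
  \|\zeta\|\le c\rho_0+c\sum_{j=0}^J\rho_j^{-n}\sigma_j\le c\rho_0^{1/2}.
\end{equation}

\smallskip
{\it Step 3: localization.} Set $\rho=\rho_J$, $\delta=\rho^{1+1/n}$ and
$\epsilon=\delta^n=\rho^{n+1}$. Cover $D$ by compact subsets $Q$, each
contained in a ball of radius $\rho$ centred at a point of $D_J$, with
$\diam\pi(Q)\le\delta$. Since $\pi$ takes values in $\R^{n-1}$, this can be
done with at most
\begin{equation} \label{eq:count}
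  c\rho^{-n}(\rho/\delta)^{n-1}=c\rho^{1/n}/\epsilon
\end{equation}
sets. Fix one of them and let $A_Q=A\cap(Q\times T)$. Let $z_J\in D_J$ be the
corresponding centre, and $z_{J-1},\dots,z_0$ its successive parents. Then
$|x-z_j|\le c\rho_j$ for $x\in Q$.

For $(x,\lambda),(x',\lambda')\in A_Q$, put
$\xi_{j,\alpha}=\langle\lambda,u_{j,z_j,\alpha}\rangle$, and define
$\xi'_{j,\alpha}$ in the same way from $\lambda'$. Differentiate at $x'$ the
identity
$$
  g=(g-P_{z_J})+\sum_{j=0}^J(P_{z_j}-P_{\hat z_j}),
$$
and apply $\lambda-\lambda'$. For $1\le l\le n-2$ this yields
$$
  \Delta_l\le c\rho^{n-l}+
  c\sum_{j,\alpha}\rho_{j-1}^{n-l}\,|\xi'_{j,\alpha}-\xi_{j,\alpha}|.
$$
Now $|x'-x|\le2\rho$, $\rho\le\rho_{j-1}\le1$ and $2n-l-1\ge n+1$. Hence
$$
  |x'-x|^{l-1}\Delta_l^2\le c\epsilon+
  c\sum_{j,\alpha}q_j(\xi'_{j,\alpha}-\xi_{j,\alpha})^2.
$$
Since also $|\pi(x'-x)|^n\le\epsilon$, inequality (\ref{in:morse}) gives
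\begin{equation} \label{in:local}
  |\varphi(x',\lambda)-\varphi(x,\lambda)|\le
  c\Big(\epsilon+\sum_{j,\alpha}q_j(\xi'_{j,\alpha}-\xi_{j,\alpha})^2\Big).
\end{equation}

\smallskip
{\it Step 4: the probability estimate.} Condition on all the coefficients of
$\zeta$ except $s$ and the vector $a=(a_{j,z_j,\alpha})_{j,\alpha}$, which has
$(J+1)N_0$ components. Let $\mathcal Z$ be the set of triples $(s,a,\xi)$ such
that the corresponding point $b=y+\zeta$ lies in $\Sigma(A_Q)$ and $\xi$ comes
from one of its witnesses $(x,\lambda)$. For two such triples,
$$
  \langle\lambda,b'-b\rangle=s'-s+\langle\xi,a'-a\rangle.
$$
By (\ref{in:convex}) and (\ref{in:local}), hypothesis (ii) of Lemma
\ref{lem:thin} holds. The other hypotheses hold because $\xi$ is bounded,
$\sigma_j\le q_j$ and $\epsilon\le q_j$. Divide the measure bound of that lemma
by the volume of the range of $(s,a)$, and average over the other coefficients.
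One obtains
$$
  \Prob\,(y+\zeta\in\Sigma(A_Q))\le
  {c\epsilon\over\rho_0}\prod_{j=0}^J\Big({q_j\over\sigma_j}\Big)^{N_0}
  =c\epsilon\rho_0^{-1-(n+1)N_0}.
$$
Summation over $Q$, with the count (\ref{eq:count}), gives
$$
  \Prob\,(y+\zeta\in\Sigma(A))\le c\rho_0^{\vartheta^J/n-1-(n+1)N_0}.
$$
By (\ref{in:J}) and (\ref{in:norm}), both requirements in (\ref{in:goal}) are
met when $\rho_0$ is small enough. This completes the proof.
\end{proof}

If $\inte K\ne\varnothing$, the separation theorem shows that, for
$b\notin\Sigma(g,K)$, the affine space $g(x)+b+\nabla g(x)\R^n$ meets $\inte K$
at every solution $x$. In the setting (\ref{eq:model}) this gives the first
answer to the problem, which also follows from Lemma \ref{lem:mult}.

\begin{corollary}[Generic regularity] \label{cor:haar}
Under assumption {\rm (A)}, every $b\in\Cont$ outside a Haar null and meagre
set is regular.
\end{corollary}

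\begin{remark}
For $\Y=\R$ and $K=\R_+$, the set $-\Sigma(g,K)$ consists of the critical
values of $g$, and Theorem \ref{thm:banach} reduces to the scalar case of the
theorem of Bates \cite{Bate93}. Whitney's function \cite{Whit35} shows that
class $C^{n-1}$ is not enough. So a convex constraint in infinite dimension
requires no more smoothness than one scalar inequality.
\end{remark}

Recall that a Borel set is Gaussian null if every Gaussian measure of full
support vanishes on it. The next example shows that Corollary \ref{cor:haar}
fails for this stronger notion of smallness.

\begin{example} \label{ex:holder}
Let $\Omega=[-1,1]$, $m=1$ and $C=\R_+$. By Assouad's embedding theorem
\cite{Asso83}, for a suitable $n$ there is a mapping $z:\Omega\to\R^n$ with
$$
  2|\omega-\omega'|\le|z(\omega)-z(\omega')|^2\le c|\omega-\omega'|.
$$
Set $f(x,\omega)=|x-z(\omega)|^2+\omega$. Let $b$ be of class $C^1$, with
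$|b|\le1$ and $|b'|\le1$. Then $\omega_0+b(\omega_0)=0$ for some
$\omega_0\in\Omega$, and $|\omega+b(\omega)|\le2|\omega-\omega_0|$ on $\Omega$.
Hence $x=z(\omega_0)$ solves $({\rm SVI}^b)$. The constraint indexed by
$\omega_0$ is active at $x$ and has zero gradient there, so $b$ is not regular.

Thus the whole unit ball of $C^1$ consists of nonregular elements. Let
$\gamma_j$ be independent standard normal variables. The law of
$\sum_{j\ge0}2^{-j}\gamma_j\omega^j$ is a centred Gaussian measure on $C^1$, so
it gives positive mass to that ball. It has full support in the space of
continuous functions, because polynomials are dense there.
\end{example}

\section{Polynomial perturbations and first-order analysis} \label{Sect:4}

In Example \ref{ex:holder} the data are $1/2$-H\"older in $\omega$, and no
small smooth right-hand side is regular. Lipschitz data behave differently.
Let $\Pol_d$ denote the space of polynomial mappings from $\R^k$ to $\R^m$ of
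degree at most $d$. Its elements act as right-hand sides through their
restrictions to $\Omega$.

\begin{theorem}[Sard theorem for polynomial right-hand sides] \label{thm:poly}
In addition to {\rm (A)}, suppose that:

(i) $\Omega$ is a compact subset of $\R^k$;

(ii) the derivatives $\partial^\alpha f$, $1\le|\alpha|\le n-2$, are Lipschitz
in $\omega$, uniformly for $x$ in bounded sets;

(iii) $d\ge2n+1$.

\noindent Then Lebesgue almost every $b\in\Pol_d$ is regular.
\end{theorem}

\begin{proof}
Use the notation (\ref{eq:model}). Fix $e\in-\inte C$, regard it as a constant
polynomial, and complete it to a basis $e,u_1,\dots,u_N$ of $\Pol_d$.

\smallskip
{\it Step 1: moments control the multipliers.} For $\ell\le n+1$, let
$\mathcal T_\ell$ be the open set of those
$t=(\omega_i,y_i^*)_{i=1}^\ell\in(\R^k\times\R^m)^\ell$ with distinct
$\omega_i$ and nonzero $y_i^*$. Put
$$
  \langle\lambda_t,h\rangle=\sum_{i=1}^\ell\langle y_i^*,h(\omega_i)\rangle.
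$$
The smooth mapping $t\mapsto\lambda_t$ from $\mathcal T_\ell$ to $\Pol_d^*$ is
an immersion. Indeed, its derivative in the direction
$(\dot\omega_i,\dot y_i^*)_i$ is the functional
$$
  h\mapsto\sum_{i=1}^\ell\big[\langle\dot y_i^*,h(\omega_i)\rangle+
  \langle y_i^*,\nabla h(\omega_i)\dot\omega_i\rangle\big].
$$
Test it on the product of $\prod_{j\ne i}|\omega-\omega_j|^2$ with an affine
mapping. Such a polynomial has degree at most $2\ell-1\le d$. It vanishes
together with its derivative at every $\omega_j$ with $j\ne i$, while its value
and derivative at $\omega_i$ are arbitrary. So, if the functional is zero, then
$\dot y_i^*=0$ and, since $y_i^*\ne0$, also $\dot\omega_i=0$.

An immersion is locally bi-Lipschitz. Therefore the locally compact set of
those $t\in\mathcal T_\ell$ with all $\omega_i\in\Omega$ and
$\langle\lambda_t,e\rangle=1$ is a countable union of compact sets $T$ on which
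\begin{equation} \label{in:moment}
  |t'-t|\le c|\xi(t')-\xi(t)|,\qquad\hbox{where }\
  \xi(t)=(\langle\lambda_t,u_j\rangle)_{j=1}^N.
\end{equation}
Each such $T$ gives an $e$-normalized family in $\Y^*$. By Lemma
\ref{lem:mult}, the nonregular polynomials are covered by countably many sets
$\Sigma(A)$, with $A$ a piece associated with one of these families. It remains
to show that each closed set
$$
  E_A=\Big\{(s,a)\in\R\times\R^N\ \Big|\ se+\sum_ja_ju_j\in\Sigma(A)\Big\}
$$
has measure zero.

\smallskip
{\it Step 2: the measure estimate.} If $A$ is flat, this follows from Lemma
\ref{lem:piece}(ttt) and Fubini's theorem. Let $A$ be nonflat and let
$\delta\in(0,1)$. Split $A$ into at most $c\delta^{1-n}$ subsets, on each of
which $\pi(x)$ varies by at most $\delta$. Hypothesis (ii) and
(\ref{in:moment}) give
$$
  \Delta_l\le c|t'-t|\le c|\xi(t')-\xi(t)|,\qquad 1\le l\le n-2.
$$
Suppose that $(s,a),(s',a')\in E_A$ have witnesses $(x,t),(x',t')$ in the same
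subset. Then (\ref{in:convex}) and (\ref{in:morse}) yield
$$
  s'-s+\langle\xi(t),a'-a\rangle\le c\big(\delta^n+|\xi(t')-\xi(t)|^2\big).
$$
Restrict $a$ to a unit cube. After a translation of $a$, Lemma \ref{lem:thin}
applies to each subset, with $q_i=1$ and $\epsilon=\delta^n$. So the
corresponding part of $E_A$ has measure at most
$c\delta^{1-n}\delta^n=c\delta$. Letting $\delta\downarrow0$ completes the
proof.
\end{proof}

The hypotheses of Theorem \ref{thm:poly} are unaffected if a continuous
function of $\omega$ is added to $f$. Hence the conclusion holds on every
translate of $\Pol_d$, which is thus a probe in the sense of \cite{HuSaYo92}.
The next example shows that the degree must grow linearly with $n$, already for
one inequality and $k=1$.

\begin{example} \label{ex:degree}
Let $E\subset[0,2/3]$ be the Cantor set of the sums
$w=\sum_{j\ge1}\varepsilon_j(2/5)^j$, with $\varepsilon_j\in\{0,1\}$, and put
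$\psi(w)=\sum_{j\ge1}\varepsilon_j8^{-j}$. If the digits of $w$ and $w'$ first
differ at place $j$, then $|w-w'|\ge(2/5)^j/3$ and
$|\psi(w)-\psi(w')|\le(8/7)8^{-j}$. Hence
$$
  |\psi(w)-\psi(w')|\le11|w-w'|^2.
$$
Expansions in base $8$ show that $\psi(E)+2\psi(E)+4\psi(E)=[0,1]$.

Fix $d\ge0$. Take $m=1$, $C=\R_+$ and
$$
  \Omega=E\cup(E+1)\cup(E+2)\cup\Omega_0,\qquad\Omega_0=\{3,\dots,d+3\}.
$$
Let $L_j$, $j\in\Omega_0$, be the Lagrange basis of $\Pol_d$ for the nodes
$\Omega_0$. Choose $M>\max_j\max_\Omega|L_j|$ and set
$\Lambda(h)=M\sum_{j\in\Omega_0}h(j)$. The decision variable is $x=(h,z,v)$,
where $h\in\Pol_d$, $z=(z_0,z_1,z_2)$, and $v=(v_0,v_1,v_2)$ lies in the plane
$v_0+v_1+v_2=0$. Thus $n=d+6$. Define $f(x,j)=h(j)$ for $j\in\Omega_0$, and
$$
  f(x,w+i)=h(w+i)-\Lambda(h)+v_i+2^i\big[11(z_i-w)^2-\psi(w)\big]
$$
for $w\in E$ and $i=0,1,2$. This function is quadratic in $x$, with
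coefficients that are Lipschitz on $\Omega$.

Let $b\in\Pol_d$ satisfy $0<\Lambda(b)<1/3$. Choose $z_i\in E$ with
$\sum_i2^i\psi(z_i)=3\Lambda(b)$, and set $h=-b$ and
$v_i=2^i\psi(z_i)-\Lambda(b)$. Then $f(x,\cdot)+b$ vanishes on $\Omega_0$, and
its value at $w+i$ is
$$
  2^i\big[\psi(z_i)-\psi(w)+11(z_i-w)^2\big]\ge0,
$$
with equality at $\omega_i=z_i+i$. So $x$ is a solution. Give the weight $1/3$
to each $\omega_i$, and the weight $M-{1\over3}\sum_iL_j(\omega_i)>0$ to each
$j\in\Omega_0$. The weighted sum of the corresponding gradients is zero: in $h$
by Lagrange's formula, in $v$ because $v_0+v_1+v_2=0$, and in $z$ term by term.
By Lemma \ref{lem:mult}, $b$ is not regular. Thus the nonregular polynomials of
degree at most $n-6$ contain a nonempty open set.
\end{example}

It remains to draw the consequences for implicit multifunctions. Let $\Pb$ be a
Banach space, let $f:\Pb\times\R^n\times\Omega\to\R^m$ and, for a given $b$,
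define
$$
  F(p,x)=\{f(p,x,\omega)+b(\omega)\ |\ \omega\in\Omega\},\qquad
  \Solv(p)=\{x\ |\ F(p,x)\subseteq C\}.
$$
Recall that $\Solv$ is Aubin continuous at $(\bar p,\bar x)$ if, for some
$\kappa$, one has $\dist{x}{\Solv(p')}\le\kappa\|p'-p\|$ for all $p,p'$ near
$\bar p$ and all $x\in\Solv(p)$ near $\bar x$. The graph of the graphical
derivative ${\rm D}\Solv(\bar p,\bar x)$ is the contingent cone to
$\graph\Solv$. The coderivative $\widehat{\rm D}^*\Solv(\bar p,\bar x)(x^*)$
consists of the $p^*$ such that $(p^*,-x^*)$ is a Fr\'echet normal to
$\graph\Solv$. The passage from (Q) to the properties below follows classical
lines \cite{Robi76,BonSha00}. The point of the statement is that no
qualification condition appears among its hypotheses.

\begin{corollary}[Generic implicit multifunction theorem] \label{cor:impl}
Let $\Y$ and $K$ be as in (\ref{eq:model}), and let $\bar p\in\Pb$. Suppose
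that:

(i) $G(p,x)=f(p,x,\cdot)$ defines a $C^1$ mapping from $\Pb\times\R^n$ to $\Y$;

(ii) assumption {\rm (A)} holds for $f(\bar p,\cdot,\cdot)$.

\noindent Then, for every $b\in\Y$ outside a Haar null set, the following
assertions hold at every $\bar x\in\Solv(\bar p)$, with $y=G(\bar p,\bar x)+b$:

(t) $\Solv$ is Aubin continuous at $(\bar p,\bar x)$, and
$\dist{x}{\Solv(p)}\le\kappa\,\nu_{F,C}(p,x)$ near $(\bar p,\bar x)$ for some
$\kappa>0$;

(tt) for every $q\in\Pb$,
$$
  {\rm D}\Solv(\bar p,\bar x)(q)=\{v\ |\
  \nabla_{p,x}f(\bar p,\bar x,\omega)(q,v)\in\Tang{C}{y(\omega)},\
  \forall\omega\in\Omega\};
$$

(ttt) for every $x^*\in\R^n$,
$$
  \widehat{\rm D}^*\Solv(\bar p,\bar x)(x^*)=
  \{\nabla_pG(\bar p,\bar x)^*\lambda\ |\ \lambda\in\Ncone{K}{y},\
  \nabla_xG(\bar p,\bar x)^*\lambda=-x^*\}.
$$

\noindent If $f(\bar p,\cdot,\cdot)$ also satisfies hypotheses (i) and (ii) of
Theorem \ref{thm:poly}, the same is true for almost every $b\in\Pol_{2n+1}$.
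\end{corollary}

\begin{proof}
By Corollary \ref{cor:haar} and Theorem \ref{thm:poly}, it suffices to derive
the three assertions from (Q). Let $u$ be as in (Q).

(t) By compactness and continuity, there is $\sigma>0$ such that
$$
  \langle y^*,f(p,x,\omega)+b(\omega)+\nabla_xf(p,x,\omega)u\rangle\le-\sigma
$$
for all unit vectors $y^*\in C^\circ$, all $\omega\in\Omega$ and all $(p,x)$
near $(\bar p,\bar x)$. Where $\nu_{F,C}$ is positive, it is the maximum of
$\langle y^*,f(p,x,\omega)+b(\omega)\rangle$ over these pairs $(y^*,\omega)$.
Every maximizing pair satisfies
$\langle y^*,\nabla_xf(p,x,\omega)u\rangle\le-\sigma$. So the directional
derivative of $\nu_{F,C}(p,\cdot)$ along $u$ is at most $-\sigma$, and its
strong slope is bounded away from zero at the infeasible points near
$(\bar p,\bar x)$. For a mapping $F$ that is locally Lipschitz in the Hausdorff
distance, as it is here, this slope condition yields the error bound and the
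Aubin continuity \cite[Proposition 3.1 and Theorem 3.2]{Uder20b}.

(tt) First, $h\in\Tang{K}{y}$ if and only if $h(\omega)\in\Tang{C}{y(\omega)}$
for all $\omega$. Necessity is clear. For sufficiency, take $e\in-\inte C$ and
$\eta>0$. Then $h(\omega)-\eta e\in\inte\Tang{C}{y(\omega)}$, so
$y(\omega)+\tau(h(\omega)-\eta e)\in\inte C$ for some $\tau>0$. By continuity,
convexity and compactness, one value of $\tau$ serves for all $\omega$. Hence
$h-\eta e\in\Tang{K}{y}$, and one lets $\eta\downarrow0$.

Write $\nabla G$ for $\nabla G(\bar p,\bar x)$. Every contingent direction
$(q,v)$ to $\graph\Solv$ satisfies $\nabla G(q,v)\in\Tang{K}{y}$. Conversely,
since $K$ is convex, this inclusion gives
$\nu_{F,C}(\bar p+\tau q,\bar x+\tau v)=o(\tau)$ as $\tau\downarrow0$. The
error bound then yields $\dist{\bar x+\tau v}{\Solv(\bar p+\tau q)}=o(\tau)$,
so $(q,v)$ is a contingent direction.

(ttt) For $\lambda\in\Ncone{K}{y}$, the functional $\nabla G^*\lambda$ is a
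Fr\'echet normal to $\graph\Solv$, by the differentiability of $G$. Conversely,
every Fr\'echet normal belongs to the polar of the contingent cone
$\nabla G^{-1}(\Tang{K}{y})$. By (Q), the range of $\nabla G$ meets
$\inte\Tang{K}{y}$. The chain rule of convex analysis then identifies this
polar with $\nabla G^*\Ncone{K}{y}$.
\end{proof}

\begin{remark}
Regularity is also necessary for assertion (t) when the parameter acts by
constant shifts. Consider the data $f(x,\omega)+b(\omega)+pe$, with $p\in\R$ and
$e\in-\inte C$, and suppose that (Q) fails at $\bar x\in\Solv(0)$. The
normalized functional $\lambda$ of Lemma \ref{lem:mult} gives
$$
  p\le-\langle\lambda,g(x)-g(\bar x)\rangle=o(|x-\bar x|),
  \quad\forall x\in\Solv(p).
$$
This rules out Aubin continuity at $(0,\bar x)$. Thus in Examples
\ref{ex:holder} and \ref{ex:degree} Lipschitzian stability itself fails.
\end{remark}

\section{Conclusions} \label{Sect:5}

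The results of Sections \ref{Sect:3} and \ref{Sect:4} show that, for robust
constraints which are smooth in a finite-dimensional decision variable, the
implicit multifunction theorem applies at all solutions of almost every
problem. No geometric information on the uncertainty set is needed. The
dependence of the data on the uncertain element only affects how rich the
family of perturbations must be. The following questions are not settled here.

\begin{itemize}
\item[1.] By Theorem \ref{thm:poly} and Example \ref{ex:degree}, the least
degree that works for all Lipschitz data lies between $n-5$ and $2n+1$. Its
exact value is unknown.

\item[2.] Polynomial right-hand sides suffice for Lipschitz dependence on
$\omega$, and may fail for $1/2$-H\"older dependence. It would be of interest
to locate the critical exponent for given $n$ and $k$.

\item[3.] The Morse--Sard theorem fails for smooth functions on a Hilbert space
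\cite{Kupk65}. An extension to infinite-dimensional decision variables will
therefore need further hypotheses, possibly of Fredholm type.
\end{itemize}

\end{document}
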